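\documentclass{amsart}

\usepackage[colorlinks]{hyperref}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Bary}{Bar}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\E}{\mathbb{E}}

\newcommand*{\rset}{\mathbb{R}}
\newcommand*{\nset}{\mathbb{N}}
\newcommand*{\Prsp}[1]{\mathcal{P}(#1)}
\newcommand*{\diff}{\,d}
\newcommand*{\eqset}{\coloneqq}
\newcommand*{\weak}{\rightharpoonup}
\newcommand*{\ang}{\widetilde{\angle}}

\begin{document}
\title[Fr{\'e}chet barycenters without moments]{Fr{\'e}chet barycenters without moments and the exact law of large numbers in the Monge--Kantorovich spaces}
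\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the Fr{\'e}chet barycenter to distributions on $\Prsp{X}$ with infinite expected transportation cost. For a general cost function we prove its consistency under weak convergence of distributions and a first-order integrability condition. For convex doubling functions of the distance on $\rset^d$, or on a finite-dimensional space of nonnegative curvature, we find the necessary and sufficient condition for the strong law of large numbers for barycenters. It involves only quantiles of the random measure, and it can hold when every Wasserstein moment of the distribution is infinite.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper is about the range of validity of the law of large numbers for averages of probability measures. Let $J$ be the transportation cost on $\Prsp{X}$ generated by a cost function $c$. A \emph{Fr{\'e}chet barycenter} of a distribution $P$ on $\Prsp{X}$ is a minimizer of $\nu \mapsto \int J(\mu, \nu) \diff P(\mu)$. The quadratic case goes back to M.~Agueh and G.~Carlier~\cite{AC}, and consistency for powers of a distance to T.~Le Gouic and J.-M.~Loubes~\cite{LL}. A.~Kroshnin~\cite[Theorem~5.5]{K} treated continuous costs with compact balls and a weak triangle inequality. He showed that if $P$ has a finite expected cost to a Dirac measure and $P_n \to P$ in the transportation cost $\mathcal{J}$ generated by $J$, then barycenters of $P_n$ are precompact and accumulate only at barycenters of $P$.

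The moment assumption has since been lowered in particular cases. For $J = W_p^p$, A.~Jaffe's theorem~\cite[Theorem~3.7, Corollary~4.1]{J} requires only $\int W_p^{p-1}(\mu, \delta_o) \diff P < \infty$, where $o$ is a base point; for means of points see~\cite{S,ABM}. For the Huber cost, which is Lipschitz, weak consistency holds for every distribution on $\mathcal{P}_1(\rset^d)$~\cite{CG}. Quantitative stability is known for regular measures on a bounded domain~\cite{CDM}. All these conditions are sufficient ones, and all of them refer to moments of the measures being averaged.

Here we define barycenters through Kantorovich potentials, which requires no moments and gives the usual barycenters under the assumptions of~\cite{K} or~\cite{J}. For every cost considered in~\cite{K} we prove consistency in the weak topology when $P_n \to P$ merely weakly and a ``slope'' of $c$ is uniformly integrable for the mean measures. For $c = \rho^p$, where $\rho$ is the metric, the slope is $(1 + \rho(o, \cdot))^{p-1}$ if $p > 1$, and for $p \le 1$ no integrability is needed. The unregularized case of~\cite[Theorem~5.5]{K} is a corollary.

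Our main result is the counterpart of Kolmogorov's strong law together with its converse. Let $X$ be $\rset^d$ or a finite-dimensional space of nonnegative curvature, and let for simplicity $c = \rho^p$, $p > 1$. Denote by $r_\mu(t)$ the radius of the smallest ball around $o$ of $\mu$-mass at least $1 - t$. Then the empirical barycenters of an i.i.d.\ sample from $P$ are almost surely weakly precompact \emph{if and only if}
\begin{equation}\label{eq:intro}
\int r_\mu(t)^{p-1} \diff P(\mu) < \infty \quad \text{for every } t \in (0, 1),
\end{equation}
and in this case they accumulate only at barycenters of $P$. No bound on the integral as $t \to 0$ is required, so \eqref{eq:intro} can hold while $\int W_\alpha^\epsilon(\mu, \delta_o) \diff P = \infty$ for all $\alpha \ge 1$ and $\epsilon > 0$. We also find the exact condition for the law of large numbers in $W_\alpha$, $\alpha \ge \max\{1, p - 1\}$; for $\alpha = p$ it shows that Jaffe's sufficient condition is necessary. On the real line barycenters are computed quantile by quantile~\cite{AC,KS}, which makes~\eqref{eq:intro} natural. In higher dimensions there is no such formula, and both implications rest on a~priori estimates for the potentials.

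Two restrictions should be stated at once. Unlike~\cite{K}, we do not allow an arbitrary regularizer, and consistency under the quantile condition is proved only in nonnegative curvature. We show by examples that our consistency theorem becomes false if either restriction is dropped.

Section~\ref{sec:MK} fixes the notation and collects facts on potentials. Barycenters are defined in Section~\ref{sec:bary}, where we also study their weak limits. Section~\ref{sec:geodesic} contains the a~priori estimates. The consistency theorem is proved in Subsection~\ref{subsec:consistency}, and the law of large numbers with its converse in Subsection~\ref{subsec:lln}.

\section{The Monge--Kantorovich distance and potentials}\label{sec:MK}

\subsection{Notations}

Let $(X, \rho)$ be a separable metric space with a base point $o$, and let $|x| \eqset \rho(o, x)$. The following hypotheses, which are those of~\cite[Section~5]{K}, are in force throughout.

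\begin{assumption}\label{asm:general}
The function $c \colon X \times X \to [0, \infty)$ is continuous and vanishes exactly on the diagonal. The sets $\{y : c(o, y) \le r\}$ are compact. There are $A \ge 0$ and $B \ge 1$ such that
\[
c(x, y) \le A + B \bigl(c_*(x, z) + c_*(y, z)\bigr), \qquad c_*(x, z) \eqset \min\{c(x, z), c(z, x)\},
\]
for all $x, y, z \in X$.
\end{assumption}

Thus $X$ is locally compact and Polish. Both $\Prsp{X}$ and $\Prsp{\Prsp{X}}$ carry the topology of weak convergence, denoted by $\weak$; elements of the latter space are called distributions. We write $\Pi(\mu, \nu)$ for the set of transport plans and
\[
J(\mu, \nu) \eqset \min_{\gamma \in \Pi(\mu, \nu)} \int c \diff\gamma, \qquad E_0 \eqset \{\mu : J(\mu, \delta_o) < \infty\}.
\]
For $c = \rho^p$, $p \ge 1$, we have $J = W_p^p$. By~\cite[Theorem~3.7]{K}, convergence in $E_0$ with respect to the transportation topology $\tau_J$ is weak convergence together with convergence of the integrals of $c(\cdot, o)$.

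The mean measures of distributions $P$ and $P_n$ are $\bar\mu \eqset \int \mu \diff P$ and $\bar\mu_n \eqset \int \mu \diff P_n$. If $P_n \weak P$, then $\bar\mu_n \weak \bar\mu$. The indicator of a set $S$ is $\chi_S$, and $a_\pm \eqset \max\{\pm a, 0\}$.

\subsection{Slopes and quantiles}

Fix a continuous function $\omega \ge 0$ on $X$, called the \emph{slope}, and a constant $L \ge 1$ such that
\begin{equation}\label{eq:slope}
|c(x, y) - c(x, o)| \le \omega(x) w(y), \qquad w(y) \eqset L \bigl(1 + c(o, y)\bigr).
\end{equation}
The choice $\omega = 1 + c(\cdot, o)$, $L = A + B$ is always possible. For $c = \rho^p$ one can take $\omega(x) = (1 + |x|)^{p-1}$ if $p \ge 1$, and $\omega = 1$ if $p \le 1$. For $t \in (0, 1)$ put
\[
q_\mu(t) \eqset \min\{s \ge 0 : \mu(\omega > s) \le t\}, \qquad Q_P(t) \eqset \int q_\mu(t) \diff P(\mu).
\]
The quantile $q_\mu(t)$ is finite, nonincreasing in $t$ and lower semicontinuous in $\mu$. As a function on $(0, 1)$ it has the same law as $\omega$ under $\mu$. We write $Q_P < \infty$ if $Q_P(t)$ is finite for every $t$.

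We use two uniform integrability conditions on a sequence of distributions:
\begin{gather}
\lim_{s \to \infty} \sup_n \int (\omega - s)_+ \diff\bar\mu_n = 0, \tag{M}\label{eq:M}\\
\lim_{s \to \infty} \sup_n \int \bigl(q_\mu(t) - s\bigr)_+ \diff P_n(\mu) = 0 \quad \text{for every } t \in (0, 1). \tag{Q}\label{eq:Q}
\end{gather}
Since $t (q_\mu(t) - s)_+ \le \int (\omega - s)_+ \diff\mu$, the first implies the second. For a constant sequence they mean $\int \omega \diff\bar\mu < \infty$ and $Q_P < \infty$ respectively.

\subsection{Potentials}

For an upper semicontinuous $f \colon X \to [-\infty, \infty)$, $f \not\equiv -\infty$, let
\[
\Gamma_f \eqset \{(x, y) : f(z) \le f(y) + c(x, z) - c(x, y) \text{ for all } z \in X\}.
\]
This set is closed, and $f(y)$ is finite on it. We call $f$ a \emph{potential} of a plan $\gamma$ if $\gamma(\Gamma_f) = 1$, i.e.\ $\supp\gamma \subset \Gamma_f$. The cost of $\gamma$ may be infinite. Adding two of the defining inequalities gives
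\begin{equation}\label{eq:monotone}
c(x, y) - c(x, y') \le c(x', y) - c(x', y'), \qquad (x, y), (x', y') \in \Gamma_f.
\end{equation}

\begin{lemma}\label{lem:two}
Let $f$ and $f'$ be potentials of $\gamma \in \Pi(\mu, \nu)$ and $\gamma' \in \Pi(\mu, \nu')$ respectively, and let $u \eqset f - f'$.
\begin{enumerate}
\item If $\nu = \nu'$, then $f$ is a potential of $\gamma'$.
\item If $f, f' \in L^1(\nu + \nu')$, then $\int u \diff\nu' \le \int u \diff\nu$, and in case of equality $f$ is a potential of $\gamma'$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $f$ and $f'$ are finite $(\nu + \nu')$-a.e. Glue the plans along $\mu$ to get a random triple $(x, y, y')$. Almost surely
\[
f(y') - f(y) \le c(x, y') - c(x, y) \le f'(y') - f'(y),
\]
so $u(y') \le u(y)$. If $u(y') = u(y)$, then the first inequality is an equality, and $(x, y) \in \Gamma_f$ implies $(x, y') \in \Gamma_f$. This proves~(2). In case~(1), $\arctan u(y')$ and $\arctan u(y)$ have the same mean, hence $u(y') = u(y)$ a.s.
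\end{proof}

\section{Barycenters without moments}\label{sec:bary}

\subsection{Generalized averaging}

The conditions below are the dual optimality conditions of the barycenter problem; see~\cite{CE,AC} and, for the Huber cost, \cite[Theorem~3.7]{CG}. We take them as a definition, in the way R.~McCann~\cite{M} used cyclical monotonicity for two measures without moments. Theorem~\ref{thm:classical} and Remark~\ref{rem:minimal} will justify the terminology.

\begin{definition}\label{def:bary}
A measure $\nu \in \Prsp{X}$ is a \emph{barycenter} of a distribution $P$, written $\nu \in \Bary(P)$, if some standard Borel probability space carries a random measure $\bm\mu$ with law $P$, a random plan $\bm\gamma \in \Pi(\bm\mu, \nu)$ and a jointly measurable random function $\bm f$ on $X$ such that
\begin{enumerate}
\item[(a)] $\bm f$ is a.s.\ a potential of $\bm\gamma$;
\item[(b)] on each compact set $\bm f$ is bounded above by an integrable random variable;
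\item[(c)] $\E \bm f(z) \ge 0$ for all $z \in X$, with equality for $\nu$-a.e.\ $z$.
\end{enumerate}
We call $(\bm\gamma, \bm f)$ a \emph{certificate} of $\nu$ and put $\bar\gamma \eqset \E \bm\gamma \in \Pi(\bar\mu, \nu)$.
\end{definition}

The definition does not involve $\omega$. By~(c),
\begin{equation}\label{eq:parts}
\E \bm f(z)_- \le \E \bm f(z)_+,
\end{equation}
so $\E |\bm f(z)|$ is bounded on compact sets. If $K$ is compact and $\nu(K) > 0$, the $\nu$-average of $\bm f$ over $K$ is therefore integrable with mean zero. Subtracting it gives a certificate with $\int_K \bm f \diff\nu = 0$ a.s., which we call \emph{normalized on $K$}. Moreover, for every bounded Borel $\phi \ge 0$ with compact support, (c) and (a) give
\begin{equation}\label{eq:basic}
0 \le \E \int \phi(y) \bigl(\bm f(o) - \bm f(y)\bigr) \diff\nu \le \int \phi(y) \bigl(c(x, o) - c(x, y)\bigr) \diff\bar\gamma.
\end{equation}

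\begin{lemma}\label{lem:growth}
If $Q_P(1/2) < \infty$, then every certificate satisfies $\E |\bm f(z)| \le C w(z)$ with a constant independent of $z$. In particular, $\E \int |\bm f| \diff\nu' < \infty$ for all $\nu' \in E_0$.
\end{lemma}

\begin{proof}
Take a compact $K$ with $\nu(K) > 1/2$. Almost surely $\supp\bm\gamma$ contains a pair $(x, y)$ with $y \in K$ and $\omega(x) \le q_{\bm\mu}(1/2)$. By~\eqref{eq:slope},
\[
\bm f(z) \le \sup_K \bm f + q_{\bm\mu}(1/2) \bigl(w(z) + \max_K w\bigr).
\]
Now use (b), \eqref{eq:parts} and $w \ge 1$. Finally, $w \in L^1(\nu')$ because $c(o, y) \le A + B c(y, o)$.
\end{proof}

\begin{lemma}\label{lem:finite}
Let $P = \sum_{i=1}^k \lambda_i \delta_{\mu_i}$, $\lambda_i > 0$.
\begin{enumerate}
\item If $\nu \in \Bary(P)$, then there are plans $\gamma_i \in \Pi(\mu_i, \nu)$ with real-valued potentials $f_i$ such that $\sum \lambda_i f_i \ge 0$, with equality $\nu$-a.e.
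\item If all $\mu_i$ have finite support, then $\Bary(P) \ne \emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\gamma_i$ be the value of $\bm\gamma$ at one outcome where $\bm\mu = \mu_i$ and (a) holds. By Lemma~\ref{lem:two}(1), $\bm f$ is a potential of $\gamma_i$ a.s.\ on $\{\bm\mu = \mu_i\}$. The function $f_i(z) \eqset \E[\bm f(z) \mid \bm\mu = \mu_i]$ is finite, and it is upper semicontinuous by (b) and Fatou's lemma. Averaging the inequalities at each point of $\supp\gamma_i$ shows that it is a potential of $\gamma_i$. Also $\sum \lambda_i f_i = \E \bm f$.

(2) We use the multimarginal reformulation of~\cite{CE}. For $\bm x = (x_1, \dots, x_k) \in \prod \supp\mu_i$ let $H(\bm x) \eqset \min_z \sum \lambda_i c(x_i, z)$. By Assumption~\ref{asm:general} the minimum is attained at some $y(\bm x)$. Linear programming duality gives a coupling $\pi$ of $\mu_1, \dots, \mu_k$ and functions $g_i$ with $\sum \lambda_i g_i(x_i) \le H(\bm x)$, with equality on $\supp\pi$. Put
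\[
f_i(z) \eqset \min_{x \in \supp\mu_i} \bigl(c(x, z) - g_i(x)\bigr).
\]
Then $\sum \lambda_i f_i \ge 0$. For $\bm x \in \supp\pi$ and $y = y(\bm x)$ we have $f_i(y) \le c(x_i, y) - g_i(x_i)$, and the weighted sum of the right-hand sides is zero. Hence all these inequalities are equalities, $(x_i, y) \in \Gamma_{f_i}$, and $\sum \lambda_i f_i(y) = 0$. So the law of $y(\bm x)$ under $\pi$ is a barycenter.
\end{proof}

\subsection{Weak limits of barycenters}

\begin{lemma}[closedness]\label{lem:closed}
Let $P_n \weak P$ and $\Bary(P_n) \ni \nu_n \weak \nu$. Suppose that the $\nu_n$ have certificates $(\bm\gamma_n, \bm f_n)$ such that
\begin{equation}\label{eq:U}
\lim_{s \to \infty} \sup_n \int_{X \times K} \bigl(\omega(x) - s\bigr)_+ \diff\bar\gamma_n = 0 \quad \text{for every compact } K.
\end{equation}
Then $\nu \in \Bary(P)$.
\end{lemma}

\begin{proof}
Normalize all certificates on a compact $K_0$ with $\nu_n(K_0) \ge 1/2$ for all $n$. Let $K \supset K_0$ be compact and $M_K \eqset 2 \max_K w$. For $(x, y) \in \supp\bm\gamma_n$ and $y, z \in K$ we have $\bm f_n(z) \le \bm f_n(y) + M_K \omega(x)$. Averaging over $z \in K_0$, or over $(x, y) \in X \times K_0$, we obtain
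\begin{equation}\label{eq:twosided}
\bm f_n(y) \ge -M_K \omega(x), \qquad \bm f_n(z) \le 2 M_K \xi_n, \qquad \xi_n \eqset \int_{X \times K_0} \omega(x) \diff\bm\gamma_n.
\end{equation}
The variables $\xi_n$ are uniformly integrable by~\eqref{eq:U} and Jensen's inequality.

The potentials need not be equicontinuous, so we pass to the limit in their graphs. Let $\bm\theta_n$ be the image of $\bm\gamma_n$ under $(x, y) \mapsto (x, y, \bm f_n(y))$, and denote the third coordinate by $b$. By~\eqref{eq:twosided}, $b \chi_K(y)$ is uniformly integrable with respect to the measures $\E \bm\theta_n$ for every compact $K$. As $\{\bar\mu_n\}$ and $\{\nu_n\}$ are tight, $\{\E \bm\theta_n\}$ is tight, and hence so are the laws of $\bm\theta_n$. Passing to a subsequence and to a Skorokhod representation, we may assume $\bm\theta_n \weak \bm\theta$ a.s. Let $\bm\gamma$ be the $(x, y)$-marginal of $\bm\theta$. Its first marginal has law $P$, and its second marginal is $\nu$.

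For $\theta \in \Prsp{X \times X \times \rset}$ put
\[
F(\theta, z) \eqset \inf_{(x, y, b) \in \supp\theta} \bigl(b + c(x, z) - c(x, y)\bigr).
\]
If $\theta_k \weak \theta$, each point of $\supp\theta$ is a limit of points of $\supp\theta_k$. Therefore $F$ is jointly upper semicontinuous. We claim that $\bm\gamma$ and $\bm f \eqset F(\bm\theta, \cdot)$ form a certificate of $\nu$.

(a) The inequality $b' \le b + c(x, y') - c(x, y)$ holds for $\bm\theta_n \otimes \bm\theta_n$-a.e.\ pair of triples $(x, y, b)$, $(x', y', b')$. So it holds for all pairs in $\supp\bm\theta_n$, and then for all pairs in $\supp\bm\theta$. Thus $\bm f(y) = b$ and $(x, y) \in \Gamma_{\bm f}$ for every $(x, y, b) \in \supp\bm\theta$.

(b) Take $\phi \in C_c(X)$ with $\phi \ge 0$ and $\int \phi \diff\nu = 1$. On a compact $K \supset K_0 \cup \supp\phi$,
\[
\bm f \le \int \phi(y) \bigl(|b| + M_K \omega(x)\bigr) \diff\bm\theta.
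\]
The right-hand side has finite mean by Fatou's lemma, \eqref{eq:U} and~\eqref{eq:twosided}.

(c) Fix $z$ and a compact $K \supset K_0 \cup \{z\}$. The inequality $\bm f_n(z) \le b + c(x, z) - c(x, y)$ holds on $\supp\bm\theta_n$, so $\E F(\bm\theta_n, z) \ge \E \bm f_n(z) \ge 0$. The averaging used for~\eqref{eq:twosided} also gives $F(\bm\theta_n, z) \le 2 M_K \xi_n$, so the positive parts of these variables are uniformly integrable. By upper semicontinuity and Fatou's lemma,
\[
\E \bm f(z) \ge \limsup \E F(\bm\theta_n, z) \ge 0.
\]
Finally, for every $\phi \in C_c(X)$ uniform integrability of $b \phi(y)$ yields
\[
\int \phi \E \bm f \diff\nu = \E \int b \phi(y) \diff\bm\theta = \lim \E \int b \phi(y) \diff\bm\theta_n = \lim \int \phi \E \bm f_n \diff\nu_n = 0. \qedhere
\]
\end{proof}

\begin{lemma}[tightness]\label{lem:tight}
If $P_n \weak P$ and \eqref{eq:M} holds, then every sequence $\nu_n \in \Bary(P_n)$ is tight.
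\end{lemma}

\begin{proof}
Assumption~\ref{asm:general} gives $c(x, o) - c(x, y) \le 2 c(x, o) + A / B - c(o, y) / B$. Let $a \eqset 1 / (2 B L)$. For every compact $K$ there is then a compact $K'$ such that $c(x, o) - c(x, y) \le -a w(y)$ for $x \in K$, $y \notin K'$. Apply~\eqref{eq:basic} with $\phi = \chi_S / w$, where $S \subset X \setminus K'$ is compact, and use~\eqref{eq:slope} for $x \notin K$. Taking the supremum over $S$ we get
\[
a \nu_n(X \setminus K') \le \int_{X \setminus K} (a + \omega) \diff\bar\mu_n.
\]
By \eqref{eq:M} and tightness of $\{\bar\mu_n\}$, a suitable $K$ makes the right-hand side arbitrarily small, uniformly in $n$.
\end{proof}

\section{The case of geodesic spaces}\label{sec:geodesic}

\subsection{A priori estimates}

In this section we work under the following hypothesis.

\begin{assumption}\label{asm:geodesic}
The space $X$ is complete, geodesic and doubling, i.e.\ every ball is covered by a bounded number of balls of half its radius. The cost is $c = h(\rho)$, where $h$ is convex, $h(0) = 0$, $h(s) > 0$ for $s > 0$, and $h(2 s) \le D h(s)$ for $s \ge 1$.
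\end{assumption}

Assumption~\ref{asm:general} then holds. Constants $C$ in this section depend only on $X$, $o$ and $h$, and may change from line to line. The function
\[
\ell(s) \eqset \frac{h(1 + s)}{1 + s}
\]
is continuous and nondecreasing, $\ell(0) > 0$, and $\ell(2 s + 1) \le D \ell(s)$. In particular $\ell(s + s') \le D \max\{\ell(s), \ell(s')\}$. Comparing the slope of $h$ on $[s', s]$ with its slopes on $[0, s]$ and $[1 + s, 2 + 2 s]$, we get for $0 \le s' \le s$
\begin{equation}\label{eq:h}
D^{-1} (s - s') \ell(s) \le h(s) - h(s') \le D (s - s') \ell(s),
\end{equation}
where the left inequality requires $s \ge 1$. Consequently,
\begin{equation}\label{eq:increment}
c(x, z) - c(x, y) \le D \rho(y, z) \ell\bigl(\rho(x, z)\bigr).
\end{equation}
Since $|y| \ell(|x| + |y|) \le C \ell(|x|) (1 + h(|y|))$, the function $\omega(x) \eqset \ell(|x|)$ is a slope, and we use this slope whenever Assumption~\ref{asm:geodesic} holds. Let $B_R \eqset \{x : |x| \le R\}$. Then
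\[
q_\mu(t) = \ell\bigl(r_\mu(t)\bigr), \qquad r_\mu(t) \eqset \min\{r \ge 0 : \mu(B_r) \ge 1 - t\}.
\]
For $h(s) = s^p$ we have $\ell(s) = (1 + s)^{p-1}$, and $Q_P < \infty$ is condition~\eqref{eq:intro}.

For $R \ge 1$ fix a $2R$-net $Z_R \subset B_{4R}$ of $B_{4R}$ with at most $C$ points. For a plan $\gamma$ let $V_R(\gamma)$ be the $\gamma$-essential supremum of $\ell(R + |x|)$ on $X \times B_R$. It measures how far away the mass sent to $B_R$ may come from.

\begin{lemma}\label{lem:net}
Let $f$ be a potential of $\gamma \in \Pi(\mu, \nu)$, $R \ge 1$, $\nu(B_R) \ge 1/2$ and $\int_{B_R} f \diff\nu = 0$. Put $V \eqset V_R(\gamma)$ and $U_\pm \eqset R^{-1} \sum_{z \in Z_R} f(z)_\pm$. Then for every $t \in (0, 1)$
\begin{align}
V &\le C \bigl(\ell(R) + U_-\bigr), \label{eq:lower}\\
U_+ &\le C \min\{V,\ \ell(R) + q_\mu(t) + t V\}. \label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
Let $(x, y) \in \supp\gamma$ and $y \in B_R$. If $|x| \ge 4 R$, take the point at distance $4 R$ from $o$ on a geodesic to $x$, and a point $z \in Z_R$ within $2 R$ of it. Then $\rho(x, z) \le |x| - 2 R \le \rho(x, y) - R$, and by~\eqref{eq:h}
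\[
f(y) - f(z) \ge c(x, y) - c(x, z) \ge D^{-1} R \ell\bigl(\rho(x, y)\bigr) \ge D^{-2} R \ell(R + |x|),
\]
because $R + |x| \le 2 \rho(x, y)$. If $|x| < 4 R$, then $\ell(R + |x|) \le C \ell(R)$. In both cases
\begin{equation}\label{eq:pointwise}
\ell(R + |x|) \le C \bigl(\ell(R) + U_- + f(y)_+ / R\bigr).
\end{equation}
By the normalization there is $(x', y') \in \supp\gamma$ with $y' \in B_R$ and $f(y') \le 0$. Using~\eqref{eq:increment} and then~\eqref{eq:pointwise} for this pair, we get for all $y \in B_R$
\[
f(y) \le c(x', y) - c(x', y') \le 2 D R \ell(R + |x'|) \le C R \bigl(\ell(R) + U_-\bigr).
\]
Substituting this in~\eqref{eq:pointwise} gives~\eqref{eq:lower}.

For $z \in Z_R$, average the inequality $f(z) \le f(y) + c(x, z) - c(x, y)$ with respect to $\gamma$ over $X \times B_R$. By~\eqref{eq:increment},
\[
f(z) \le C R \int_{X \times B_R} \ell(R + |x|) \diff\gamma.
\]
The integrand is at most $V$ a.e., and at most $D (\ell(R) + q_\mu(t))$ outside a set of measure at most $t$. This gives~\eqref{eq:upper}.
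\end{proof}

The second part of the next theorem is the key to the converse law of large numbers. Its right-hand side does not contain $\mu_n$.

\begin{theorem}\label{thm:apriori}
There is $t_0 \in (0, 1/2]$, depending only on $X$, $o$ and $h$, with the following property. Let $\nu \in \Bary(P)$, $R \ge 1$, $0 < t \le 1/2$ and $\nu(B_R) \ge 1 - t$.
\begin{enumerate}
\item For every certificate, $Q_P(t) \le \E V_R(\bm\gamma) < \infty$ and
\[
\E V_R(\bm\gamma) \le C \bigl(\ell(R) + Q_P(t_0)\bigr).
\]
\item If $P = \frac1n \sum_{i=1}^n \delta_{\mu_i}$ and $n \ge 2$, then
\[
q_{\mu_n}(t) \le C \sum_{i < n} \bigl(\ell(R) + q_{\mu_i}(t_0)\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Every $\gamma \in \Pi(\mu, \nu)$ satisfies $\mu(\omega > V_R(\gamma)) \le \nu(X \setminus B_R) \le t$, so that $q_\mu(t) \le V_R(\gamma)$.

(1) Normalize the certificate on $B_R$. In the notation of Lemma~\ref{lem:net}, $\E U_- \le \E U_+ < \infty$ by~\eqref{eq:parts} and (b). Hence $\E V < \infty$ by~\eqref{eq:lower}, and by~\eqref{eq:upper}
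\[
\E V \le C \bigl(\ell(R) + Q_P(t_0) + t_0 \E V\bigr)
\]
with $C$ independent of $t_0$. For $t_0 \le 1 / (2 C)$ the last term can be absorbed.

(2) Take $\gamma_i$, $f_i$ from Lemma~\ref{lem:finite}(1) and normalize them on $B_R$. Let $V^i$, $U^i_\pm$ be the corresponding quantities; they are finite by~\eqref{eq:lower}. Put
\[
\Sigma \eqset \sum_{i < n} V^i, \qquad T \eqset \sum_{i < n} \bigl(\ell(R) + q_{\mu_i}(t_0)\bigr) \ge \ell(R).
\]
By~\eqref{eq:upper}, $\sum_{i < n} U^i_+ \le C (T + t_0 \Sigma)$. Since $\sum_{i \le n} f_i \ge 0$, we have $U^n_- \le \sum_{i < n} U^i_+$, and~\eqref{eq:lower} gives
\begin{equation}\label{eq:last}
V^n \le C (T + t_0 \Sigma).
\end{equation}
For the same reason $\sum_{i < n} U^i_- \le \sum_{i < n} U^i_+ + U^n_+$, and $U^n_+ \le C V^n$ by~\eqref{eq:upper}. Summing~\eqref{eq:lower} over $i < n$ and using~\eqref{eq:last}, we find $\Sigma \le C (T + t_0 \Sigma)$. Again $C$ does not depend on $t_0$. After decreasing $t_0$ we get $\Sigma \le C T$, and so $q_{\mu_n}(t) \le V^n \le C T$.
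\end{proof}

\begin{corollary}\label{cor:reverse}
If $\nu \in \Bary(P)$, then $Q_P < \infty$ and $Q_P(t) \le C (q_\nu(t) + Q_P(t_0))$ for all $t \in (0, 1)$.
\end{corollary}

\begin{proof}
For $t \le 1/2$ take $R = \max\{1, r_\nu(t)\}$ in part~(1). For $t > 1/2$ we have $Q_P(t) \le Q_P(t_0)$.
\end{proof}

\subsection{Nonnegative curvature}

\begin{assumption}\label{asm:curvature}
Assumption~\ref{asm:geodesic} holds, and $X$ is a finite-dimensional Alexandrov space of nonnegative curvature.
\end{assumption}

Examples are $\rset^d$, its closed convex subsets, and complete connected Riemannian manifolds of nonnegative sectional curvature. Such spaces are automatically doubling. We need two further standard properties; see~\cite[Chapter~10]{BBI}. Let $\ang(x, y, z)$ be the angle at the vertex corresponding to $y$ in the plane triangle with the same side lengths as $x y z$. First, for $x, z, z' \ne y$,
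\begin{equation}\label{eq:quadruple}
\ang(x, y, z) + \ang(z, y, z') + \ang(z', y, x) \le 2 \pi.
\end{equation}
Second, for every $\epsilon > 0$ the space is covered by finitely many closed sets, called \emph{$\epsilon$-cones}, such that any two points of one cone satisfy
\begin{equation}\label{eq:cone}
\rho(y, y') \le |y'| - |y| + \epsilon |y| \quad \text{if } |y| \le |y'|.
\end{equation}
Indeed, the space of directions at $o$ is compact. Split it into finitely many parts of diameter at most $\epsilon$, and for each part take the closure of the union of the shortest paths issuing in these directions. By the hinge comparison, two such paths are at most $\epsilon s$ apart at time $s$, which gives~\eqref{eq:cone}. Decompositions of this kind are familiar from the proof of the Besicovitch covering theorem.

\begin{theorem}\label{thm:tail}
Under Assumption~\ref{asm:curvature} there is $C \ge 1$ such that
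\[
q_\nu(s) \le C Q_P(s / C)
\]
for all distributions $P$, all $\nu \in \Bary(P)$ and all $s \in (0, 1)$.
\end{theorem}

\begin{proof}
By monotonicity it suffices to consider $s \le 1/2$. Put $R_0 \eqset r_\nu(s)$, so that $q_\nu(s) = \ell(R_0)$. Since $Q_P \ge \ell(0)$, we may assume $R_0 \ge 2$. We have $\nu(B_{R_0}) \ge 1/2$ and $\nu(|y| \ge R_0) \ge s$. Two parameters $\eta \in (0, 1/10)$ and $\tau \in (0, t_0]$ will be fixed at the end. Constants $C$ depend on neither of them, and constants $C_\eta$ may depend on $\eta$ but not on $\tau$.

\emph{Step 1: layers.} Cover $X$ by $N$ $\eta^2$-cones. One of them, $\mathcal{C}$, satisfies $\nu(\mathcal{C} \cap \{|y| \ge R_0\}) \ge s / N$. Let $m$ be the least integer with $(1 + \eta)^m \ge 4 / \eta^2$, and put
\[
k \eqset 2 m + 3, \qquad \sigma \eqset \frac{s}{2 N k}, \qquad t \eqset \tau \sigma.
\]
For $1 \le i \le k$ let $R_i$ be the least $R \ge R_0$ with $\nu(\mathcal{C} \cap \{R_0 \le |y| \le R\}) \ge i \sigma$. The compact sets $S_i \eqset \mathcal{C} \cap \{R_{i-1} \le |y| \le R_i\}$ have $\nu(S_i) \ge \sigma$. If $R_i \le (1 + \eta) R_{i-1}$ for some $i$, we speak of the \emph{thin} case and put $S \eqset S_i$. Otherwise we speak of the \emph{thick} case and put $S \eqset S_1$. The set $S$ is not random.

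Take a certificate of $\nu$ and a realization $(\mu, \gamma, f)$ of it satisfying~(a). Let $r \eqset r_\mu(t)$. Since $t < \sigma$, for every $i$ there is a pair $(x', y') \in \supp\gamma$ with $y' \in S_i$ and $|x'| \le r$; call it a \emph{good pair} of $S_i$. Now fix $(x, y) \in \supp\gamma$ with $y \in S$, and write $R \eqset |y|$ and $\Delta \eqset f(o) - f(y)$. In Steps 2 and 3 we prove
\begin{equation}\label{eq:claim}
\Delta / R \le C \eta \ell(R + |x|) + C_\eta \ell(R + r).
\end{equation}
Note that in any case
\begin{equation}\label{eq:crude}
\Delta \le h(|x|) - h\bigl(\rho(x, y)\bigr) \le D R \ell(|x|).
\end{equation}

\emph{Step 2: the thin case.} Let $(x', y')$ be a good pair of $S$. Then $|y'| \le 2 R$, and $\rho(y, y') \le 2 \eta R$ by~\eqref{eq:cone}. By~\eqref{eq:increment},
\begin{align*}
f(o) - f(y') &\le c(x', o) - c(x', y') \le 2 D R \ell(r),\\
f(y') - f(y) &\le c(x, y') - c(x, y) \le 2 D \eta R \ell(|x| + 2 R).
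\end{align*}
The sum of these inequalities gives~\eqref{eq:claim}.

\emph{Step 3: the thick case.} Choose $\Lambda \ge D^2 / \eta$, depending only on $\eta$ and $D$, such that $\ell(v / \eta) \le \Lambda \ell(v)$ for all $v \ge 0$. Let $b \eqset \rho(x, y)$. If $\ell(b) \le \Lambda \ell(R + r)$, then~\eqref{eq:claim} follows from~\eqref{eq:crude}, as $|x| \le b + R$. So assume $\ell(b) > \Lambda \ell(R + r)$. Then
\begin{equation}\label{eq:far}
R + r \le \eta b, \qquad D^2 \ell(R + r) \le \eta \ell(b).
\end{equation}

Take good pairs $(x_1, y_1)$ of $S_{m+2}$ and $(x_2, y_2)$ of $S_{2m+3}$. By thickness, $|y_1| \ge 4 R / \eta^2$ and $|y_2| \ge 4 |y_1| / \eta^2$. Hence $\rho(y, y_1) \ge R$ and
\[
\rho(y, y_2) \ge |y_2| / 2 \ge 2 |y_1| / \eta^2 \ge \rho(y, y_1) / \eta^2.
\]
So for one of the two pairs, which we call $(x', y')$, the distance $e \eqset \rho(y, y') \ge R$ satisfies $e \le \eta b$ or $e \ge b / \eta$.

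If $e \le \eta b$, then~\eqref{eq:monotone}, \eqref{eq:increment} and~\eqref{eq:far} give
\[
h(b) - h\bigl(\rho(x, y')\bigr) \le D e \ell(R + r) \le D^{-1} \eta e \ell(b),
\]
and $\rho(x, y') \ge b - \eta e$ by~\eqref{eq:h}. If $e \ge b / \eta$, we use $\rho(x', y) \le R + r \le \eta b$. It implies $c(x', y) \le c(x, y)$, so~\eqref{eq:monotone} gives $\rho(x, y') \ge \rho(x', y') \ge e - \eta b$. In both cases
\[
\cos\ang(x, y, y') = \frac{b^2 + e^2 - \rho(x, y')^2}{2 b e} \le \frac{\min\{b, e\}^2 + 2 \eta b e}{2 b e} \le 2 \eta,
\]
whence $\ang(x, y, y') \ge \pi / 2 - \pi \eta$. On the other hand, $|y'| \ge e + (1 - \eta^2) R$ by~\eqref{eq:cone}, so
\[
\cos\ang(o, y, y') = \frac{R^2 + e^2 - |y'|^2}{2 R e} \le -1 + \eta^2 + \frac{\eta^2 R}{e} \le -1 + 2 \eta^2,
\]
whence $\ang(o, y, y') \ge \pi - \pi \eta$. Now~\eqref{eq:quadruple} yields $\ang(o, y, x) \le \pi / 2 + 2 \pi \eta$. Since $R \le \eta b$,
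\[
|x|^2 \le b^2 + R^2 + 4 \pi \eta b R \le (b + 7 \eta R)^2.
\]
Therefore $\Delta \le h(|x|) - h(b) \le 7 D \eta R \ell(|x|)$, and~\eqref{eq:claim} is proved.

\emph{Step 4: the gain when $|x| \le r$.} Let $a \eqset 1 / (2 D^2)$. If $|x| \le R / 4$, then by~\eqref{eq:crude} and~\eqref{eq:h}
\[
\Delta \le h(R / 4) - h(3 R / 4) \le -a R \ell(R).
\]
If $R / 4 < |x| \le r$, then $\Delta \le D R \ell(r)$ and $\ell(R) \le D^2 \ell(r)$. Thus $\Delta / R \le C \ell(r) - a \ell(R)$ whenever $|x| \le r$. For $|x| > r$ we use~\eqref{eq:claim} and $\ell(R + r) \le D (\ell(R) + \ell(r))$. Altogether, for all $(x, y) \in \supp\gamma$ with $y \in S$,
\begin{equation}\label{eq:final}
\frac{f(o) - f(y)}{|y| \ell(|y|)} \le -a + C \eta \frac{\ell(|y| + |x|)}{\ell(|y|)} + C_\eta \frac{q_\mu(t)}{\ell(R_0)} + C_\eta \chi_{\{|x| > r\}}.
\end{equation}

\emph{Step 5: averaging.} Integrate~\eqref{eq:final} over $X \times S$ with respect to $\bm\gamma / \nu(S)$ and take the expectation. The left-hand side is nonnegative by~\eqref{eq:basic}. The last term contributes at most $C_\eta t / \sigma = C_\eta \tau$. To estimate the second term, split $S$ into the sets $S \cap \{2^{j-1} < |y| \le 2^j\}$. If such a set is nonempty, then $2^j \ge R_0$, and over this set
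\[
\frac{\ell(|y| + |x|)}{\ell(|y|)} \le \frac{D V_{2^j}(\bm\gamma)}{\ell(2^j)} \quad \bm\gamma\text{-a.e.}
\]
By Theorem~\ref{thm:apriori}(1) and $t \le t_0$, the mean of this bound is at most $C (1 + Q_P(t) / \ell(R_0))$. Since the second marginal of $\bm\gamma$ is the fixed measure $\nu$, summation over $j$ gives
\[
0 \le -a + C \eta + C_\eta \tau + C_\eta \frac{Q_P(t)}{\ell(R_0)}.
\]
Choose $\eta$ with $C \eta \le a / 3$, and then $\tau$ with $C_\eta \tau \le a / 3$. We obtain $\ell(R_0) \le 3 a^{-1} C_\eta Q_P(t)$, where $t / s = \tau / (2 N k)$ is a constant.
\end{proof}

\section{Consistency and the law of large numbers}\label{sec:main}

\subsection{Consistency of barycenters}\label{subsec:consistency}

\begin{theorem}\label{thm:consistency}
Let $P_n \weak P$. Suppose that either
\begin{enumerate}
\item condition~\eqref{eq:M} holds, or
\item Assumption~\ref{asm:curvature} and condition~\eqref{eq:Q} hold.
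\end{enumerate}
Then $\Bary(P)$ and all $\Bary(P_n)$ are nonempty, every sequence $\nu_n \in \Bary(P_n)$ is weakly precompact, and all its partial limits belong to $\Bary(P)$. In particular, if $\Bary(P) = \{\nu\}$, then $\nu_n \weak \nu$.
\end{theorem}

\begin{proof}
First let $\nu_n \in \Bary(P_n)$ be given. In case~(1) the sequence is tight by Lemma~\ref{lem:tight}, and~\eqref{eq:U} holds because the first marginal of $\bar\gamma_n$ is $\bar\mu_n$.

In case~(2) we may assume that $\ell$ is unbounded, since otherwise~\eqref{eq:M} holds. Then the sublevel sets of $\omega$ are compact. By~\eqref{eq:Q}, $\sup_n Q_{P_n}(t) < \infty$ for each $t$, so $\{\nu_n\}$ is tight by Theorem~\ref{thm:tail}. Let $R \ge 1$ be so large that $\nu_n(B_R) \ge 1/2$ for all $n$. Splitting according to whether $\omega(x) \le q_\mu(t)$, we get for $s \ge 0$
\[
\int_{X \times B_R} (\omega(x) - s)_+ \diff\bar\gamma_n \le \int \bigl(q_\mu(t) - s\bigr)_+ \diff P_n + t \E V_R(\bm\gamma_n).
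\]
The means $\E V_R(\bm\gamma_n)$ are bounded by Theorem~\ref{thm:apriori}(1). Letting $s \to \infty$ and then $t \to 0$ gives~\eqref{eq:U}. In both cases Lemma~\ref{lem:closed} shows that the partial limits are in $\Bary(P)$.

It remains to prove existence. It suffices to show $\Bary(P_n) \ne \emptyset$, since a partial limit then gives an element of $\Bary(P)$. Fix $n$ and write $P' \eqset P_n$. Let $K_j \eqset \{c(o, \cdot) \le j\}$. Take a Borel map $T_j \colon X \to X$ with a finite number $k_j$ of values, such that $T_j = o$ outside $K_j$, while $\rho(T_j x, x) \le 1 / j$ and $\omega(T_j x) \le \omega(x) + 1$ on $K_j$. Define $\mu^j$ by rounding the masses of $(T_j)_\# \mu$ down to multiples of $1 / (j k_j)$ and placing the remainder at $o$. The Borel map $\mu \mapsto \mu^j$ has finitely many values, $\mu^j \weak \mu$, and
\[
\mu^j(\omega > s + 1) \le \mu(\omega > s), \qquad s \ge \omega(o).
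\]
Hence the images $P'_j$ of $P'$ converge weakly to $P'$ and satisfy~\eqref{eq:M} in case~(1) and~\eqref{eq:Q} in case~(2). They have barycenters by Lemma~\ref{lem:finite}(2). By the first part of the proof, so does $P'$.
\end{proof}

Applying the theorem to a constant sequence, we see that $\Bary(P)$ is nonempty and weakly compact if $\int \omega \diff\bar\mu < \infty$, or if Assumption~\ref{asm:curvature} holds and $Q_P < \infty$. We now compare Definition~\ref{def:bary} with the variational definitions of~\cite{K} and~\cite{J}.

\begin{theorem}\label{thm:classical}
Suppose that either
\begin{enumerate}
\item $\int J(\mu, \delta_o) \diff P < \infty$, or
\item $c = \rho^p$, $p > 1$, and $\int W_p^{p-1}(\mu, \delta_o) \diff P < \infty$.
\end{enumerate}
Then $\Bary(P)$ is the set of minimizers over $E_0$ of the real-valued functional
\[
\Phi(\nu) \eqset \int \bigl(J(\mu, \nu) - J(\mu, \delta_o)\bigr) \diff P(\mu).
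\]
In case~\textup{(1)} this is the set of Fr{\'e}chet barycenters of $P$.
\end{theorem}

\begin{proof}
Take $\omega = 1 + c(\cdot, o)$ in case~(1) and $\omega = (1 + |\cdot|)^{p-1}$ in case~(2). Then $\int \omega \diff\bar\mu < \infty$, so $\Bary(P) \ne \emptyset$ and Lemma~\ref{lem:growth} applies. Let $\nu \in \Bary(P)$ have a certificate $(\bm\gamma, \bm f)$. We first show that $\nu \in E_0$. In case~(1), \eqref{eq:basic} with $\phi = \chi_S$ and Assumption~\ref{asm:general} give
\begin{equation}\label{eq:moment}
\int_S c(y, o) \diff\nu \le \int_{X \times S} \bigl(A + 2 B c(x, o)\bigr) \diff\bar\gamma
\end{equation}
for compact, and hence for all Borel, sets $S$. In case~(2), considering separately $|x| \le |y| / 4$ and $|x| > |y| / 4$, we find constants $a, C > 0$ with $\rho(x, y)^p - |x|^p \ge a |y|^p - C |y| |x|^{p-1}$. By~\eqref{eq:basic} and H{\"o}lder's inequality for $\bm\gamma$,
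\[
a \int_S |y|^p \diff\nu \le C \Bigl(\int_S |y|^p \diff\nu\Bigr)^{1/p} \E W_p^{p-1}(\bm\mu, \delta_o)
\]
for all compact $S$. So $\nu \in E_0$ in both cases.

Let $\nu' \in E_0$. Almost surely $\bm\mu \in E_0$ and $\bm f \in L^1(\nu + \nu')$. The upper semicontinuous function $\bm g(x) \eqset \inf_z (c(x, z) - \bm f(z))$ equals $c(x, y) - \bm f(y)$ on $\supp\bm\gamma$, so it is $\bm\mu$-integrable. Every plan in $\Pi(\bm\mu, \nu')$ costs at least $\int \bm g \diff\bm\mu + \int \bm f \diff\nu'$, with equality exactly when $\bm f$ is its potential. Applying this also to $\nu$, we get
\[
J(\bm\mu, \nu') - J(\bm\mu, \nu) \ge \int \bm f \diff(\nu' - \nu), \qquad \Phi(\nu') - \Phi(\nu) \ge \int \E \bm f \diff\nu' \ge 0.
\]
Thus $\nu$ is a minimizer. If $\nu'$ is another one, these inequalities are equalities, the first one a.s. Then $\E \bm f = 0$ $\nu'$-a.e., and $\bm f$ is a.s.\ a potential of every optimal plan from $\bm\mu$ to $\nu'$. Such plans can be chosen measurably~\cite[Corollary~5.22]{V}, so $\nu' \in \Bary(P)$. The last assertion holds because $J(\mu, \nu') = \infty$ for $\mu \in E_0$, $\nu' \notin E_0$.
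\end{proof}

\begin{corollary}[transportation convergence]\label{cor:strong}
Let $P_n \weak P$ and $\int J(\mu, \delta_o) \diff P_n \to \int J(\mu, \delta_o) \diff P < \infty$. Then, from some index on, Fr{\'e}chet barycenters $\nu_n$ of $P_n$ exist and form a $\tau_J$-precompact sequence, whose partial limits are Fr{\'e}chet barycenters of $P$.
\end{corollary}

\begin{proof}
After discarding finitely many terms, $c(\cdot, o)$ is uniformly integrable with respect to $\{\bar\mu_n\}$. So~\eqref{eq:M} holds for $\omega = 1 + c(\cdot, o)$, and Theorems~\ref{thm:consistency} and~\ref{thm:classical} give the claim for the weak topology. By tightness of $\{\nu_n\}$ and~\eqref{eq:moment}, applied to complements of compact sets, $c(\cdot, o)$ is uniformly integrable with respect to $\{\nu_n\}$. Hence weakly convergent subsequences converge in $\tau_J$.
\end{proof}

Convergence with respect to $\mathcal{J}$ to a distribution on $E_0$ of finite expected cost implies the hypotheses of the corollary, by~\cite[Theorem~3.7]{K} applied to $(E_0, J)$. So we recover~\cite[Theorem~5.5]{K} for a constant regularizer.

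\begin{remark}\label{rem:minimal}
Let Assumption~\ref{asm:curvature} hold with $c = \rho^p$, $p > 1$. Then $\Bary(P)$ consists exactly of the weak limits of minimizers, as in Theorem~\ref{thm:classical}(2), along sequences $P_n \weak P$ satisfying~\eqref{eq:Q}. So no smaller extension of the variational notion satisfies Theorem~\ref{thm:consistency}. One inclusion is that theorem. For the other, let $(\bm\gamma, \bm f)$ be a certificate of $\nu \in \Bary(P)$. For $n$ with $\nu(B_n) \ge 1/2$, condition $\bm\gamma$ on $X \times B_n$. Let $\bm\mu^n$ and $\nu^n$ be the marginals of the new plan, and let $P_n$ be the law of $\bm\mu^n$. The same $\bm f$ shows that $\nu^n \in \Bary(P_n)$, and clearly $P_n \weak P$, $\nu^n \weak \nu$. Since $\bm\mu^n \le 2 \bm\mu$ and $Q_P < \infty$ by Corollary~\ref{cor:reverse}, condition~\eqref{eq:Q} holds. Finally, $W_p^{p-1}(\bm\mu^n, \delta_o) \le V_n(\bm\gamma)$, which is integrable.
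\end{remark}

\begin{theorem}[uniqueness]\label{thm:unique}
Let $X = \rset^d$ and $c(x, y) = |x - y|^p$, $p > 1$. If $Q_P \in L^{p/(p-1)}(0, 1)$ and $P$ gives positive mass to the absolutely continuous measures, then $\Bary(P)$ consists of a single measure, and this measure lies in $E_0$.
\end{theorem}

\begin{proof}
The set $\Bary(P)$ is nonempty, and it lies in $E_0$ by Theorem~\ref{thm:tail}. Take $\nu, \nu' \in \Bary(P)$ and glue their certificates $(\bm\gamma, \bm f)$, $(\bm\gamma', \bm f')$ so that they share $\bm\mu$. By Lemma~\ref{lem:growth} and~(c),
\[
\E \int (\bm f - \bm f') \diff(\nu' - \nu) = \int \E \bm f \diff\nu' + \int \E \bm f' \diff\nu \ge 0.
\]
By Lemma~\ref{lem:two}(2), $\bm f$ is a.s.\ a potential of both plans. Fix a realization $(\mu, f)$ with this property and with $\mu$ absolutely continuous. For large $R \in \nset$ the function $g_R(x) \eqset \inf_{z \in B_R} (|x - z|^p - f(z))$ is finite and locally Lipschitz. So all these functions are differentiable at $\mu$-a.e.\ $x$. At such a point, $(x, y) \in \Gamma_f$ implies $\nabla g_R(x) = \nabla_x |x - y|^p$ for all large $R$, which determines $y$. Hence the two plans coincide, and $\nu = \nu'$.
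\end{proof}

We make no claim about uniqueness for heavier tails. The next two remarks show that the restrictions in Theorem~\ref{thm:consistency} cannot simply be removed.

\begin{remark}[regularizers]
In~\cite{K} one may add to the expected cost any weakly lower semicontinuous functional $G$ bounded from below. Under~\eqref{eq:M} this is impossible. Let $X = \rset$, $c(x, y) = |x - y|^2$, and let $\lambda$ be the image of the uniform measure on $(0, 1)$ under $t \mapsto t^{-1/4}$. Let $G = 0$ on $\{\delta_0, \lambda\}$ and $G = \infty$ elsewhere. Put $\mu_n \eqset (1 - \frac1n) \delta_0 + \frac1n \delta_{n^{7/8}}$. The distributions $\delta_{\mu_n} \weak \delta_{\delta_0}$ satisfy~\eqref{eq:M} with $\omega = 1 + |\cdot|$, but
\[
J(\mu_n, \lambda) - J(\mu_n, \delta_0) = 2 - \tfrac83 n^{1/8} < 0.
\]
So their regularized barycenters all equal $\lambda$, while that of the limit is $\delta_0$.
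\end{remark}

\begin{remark}[negative curvature]
In the hyperbolic plane with $c = \rho^2$ and $\omega = 1 + |\cdot|$, condition~\eqref{eq:Q} does not imply tightness. For $n \ge 2$ take points $x_1, \dots, x_n$ equally spaced on the circle $\{|x| = M\}$. Their mutual distances are at least $2 (M - d_n)$, with $d_n$ independent of $M$. Choose $M \ge n^2 + d_n$ so large that $(M - d_n)^2 > \kappa \eqset M^2 (n - 1) / n$. Let $P_n$ be uniform on the measures $\mu_i \eqset (1 - \frac1n) \delta_o + \frac1n \delta_{x_i}$. Then $P_n \weak \delta_{\delta_o}$, and~\eqref{eq:Q} holds since $q_{\mu_i}(t) = 1$ for $n \ge 1 / t$.

Consider random points $X_i$ with laws $\mu_i$ and a random point $Y$, and let $I$ be the number of indices with $X_i \ne o$; thus $\E I = 1$. We have $\sum_i \rho(X_i, Y)^2 \ge \kappa I$. The inequality is strict if $I \ge 2$, and if $I = 1$ equality forces $|Y| = M / n$. The expected value $\kappa$ is attained by a coupling with $I \equiv 1$. Gluing optimal plans to a Fr{\'e}chet barycenter, we must therefore get $I = 1$ and $|Y| = M / n \ge n$ a.s. So the barycenters of $P_n$ escape to infinity.
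\end{remark}

\subsection{The law of large numbers}\label{subsec:lln}

Let $\bm\mu_1, \bm\mu_2, \dots$ be i.i.d.\ with law $P$, and let $\bm P_n \eqset \frac1n \sum_{i=1}^n \delta_{\bm\mu_i}$. If $P(E_0) = 1$, then $\Bary(\bm P_n)$ is the set of ordinary empirical Fr{\'e}chet barycenters by Theorem~\ref{thm:classical}. We say that $P$ \emph{obeys the law of large numbers} if, almost surely, all sets $\Bary(\bm P_n)$ are nonempty, every sequence $\nu_n \in \Bary(\bm P_n)$ is weakly precompact, and all its partial limits belong to $\Bary(P)$.

The following fact goes back to H.~Kesten; see~\cite{Ke,E}. We include a short proof.

\begin{lemma}\label{lem:kesten}
Let $\zeta_1, \zeta_2, \dots$ be i.i.d.\ with values in $(0, \infty)$ and infinite mean, and let $\Sigma_n \eqset \zeta_1 + \dots + \zeta_n$. Then $\limsup \zeta_n / \Sigma_{n-1} = \infty$ a.s.
\end{lemma}

\begin{proof}
Let $T(s) \eqset \mathbb{P}(\zeta_1 > s)$ and $m(s) \eqset \int_0^s T = \E \min\{\zeta_1, s\}$. The function $\psi \eqset \log m$ is concave, has right derivative $T / m$, and increases to infinity. Fix $k \in \nset$ and let $H$ be the event that $\zeta_n \le k \Sigma_{n-1}$ for all large $n$. By the conditional Borel--Cantelli lemma, $\sum_n T(k \Sigma_{n-1}) < \infty$ a.s.\ on $H$. By concavity, the nonnegative variables
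\[
Y_n \eqset \bigl(\psi(k \Sigma_n) - \psi(k \Sigma_{n-1})\bigr) \chi_{\{\zeta_n \le k \Sigma_{n-1}\}}, \qquad n \ge 2,
\]
satisfy $\E[Y_n \mid \zeta_1, \dots, \zeta_{n-1}] \le k T(k \Sigma_{n-1})$. A nonnegative adapted series converges a.s.\ on the event where the series of conditional means converges. So $\sum Y_n < \infty$, and hence $\psi(k \Sigma_n)$ is bounded, a.s.\ on $H$. Since $\Sigma_n \to \infty$ a.s., $H$ is a null event.
\end{proof}

\begin{theorem}[law of large numbers and its converse]\label{thm:lln}
\leavevmode
\begin{enumerate}
\item If $\int \omega \diff\bar\mu < \infty$, then $P$ obeys the law of large numbers.
\item Under Assumption~\ref{asm:geodesic}, if $Q_P(t) = \infty$ for some $t$, then almost surely no sequence $\nu_n \in \Bary(\bm P_n)$ is tight.
\item Under Assumption~\ref{asm:curvature} the following are equivalent: $P$ obeys the law of large numbers; $\Bary(P) \ne \emptyset$; and
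\[
\int \ell\bigl(r_\mu(t)\bigr) \diff P(\mu) < \infty \quad \text{for every } t \in (0, 1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Varadarajan's theorem $\bm P_n \weak P$ a.s. If $\int \omega \diff\bar\mu < \infty$, apply the scalar strong law to the functions $\mu \mapsto \int (\omega - s)_+ \diff\mu$, $s \in \nset$. It shows that $\{\bm P_n\}$ satisfies~\eqref{eq:M} a.s., and Theorem~\ref{thm:consistency} gives~(1).

Similarly, if $Q_P < \infty$, the strong law for the functions $\mu \mapsto (q_\mu(1 / k) - s)_+$, with integers $k \ge 2$ and $s \ge 0$, shows that~\eqref{eq:Q} holds a.s. Under Assumption~\ref{asm:curvature} the law of large numbers follows. That law implies $\Bary(P) \ne \emptyset$, which in turn implies $Q_P < \infty$ by Corollary~\ref{cor:reverse}. This proves~(3).

For~(2) we may decrease $t$ and assume $t \le t_0$. The variables $\zeta_i \eqset q_{\bm\mu_i}(t)$ have infinite mean, and $\zeta_i \ge q_{\bm\mu_i}(t_0) \ge \ell(0) > 0$. Suppose that at some outcome there is a tight sequence $\nu_n \in \Bary(\bm P_n)$. Choose $R \ge 1$ with $\nu_n(B_R) \ge 1 - t$ for all $n$. By Theorem~\ref{thm:apriori}(2),
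\[
\zeta_n \le C \Bigl(\frac{\ell(R)}{\ell(0)} + 1\Bigr) \sum_{i < n} \zeta_i, \qquad n \ge 2.
\]
By Lemma~\ref{lem:kesten} all such outcomes lie in a null set.
\end{proof}

The same estimates decide when the law of large numbers holds in a Wasserstein metric. For $\alpha = p$ the first half of the next statement is due to Jaffe~\cite[Corollary~4.1]{J}.

\begin{corollary}[convergence of moments]\label{cor:moments}
Let Assumption~\ref{asm:curvature} hold with $c = \rho^p$, $p > 1$, and let $\alpha \ge \max\{1, p - 1\}$. If $\int W_\alpha^{p-1}(\mu, \delta_o) \diff P < \infty$, then a.s.\ every sequence $\nu_n \in \Bary(\bm P_n)$ is $W_\alpha$-precompact, with partial limits in $\Bary(P)$. Otherwise a.s.\ every such sequence has $\limsup W_\alpha(\nu_n, \delta_o) = \infty$.
\end{corollary}

\begin{proof}
Let $\beta \eqset \alpha / (p - 1) \ge 1$, and let $\|\cdot\|$ be the norm of $L^\beta(0, 1)$. Since $\|q_\mu\|^\beta = \int (1 + |x|)^\alpha \diff\mu$, the hypothesis means $\int \|q_\mu\| \diff P < \infty$.

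If it holds, then $Q_P < \infty$ and $P$ obeys the law of large numbers. By Mourier's strong law for Bochner integrable variables in a separable Banach space~\cite[Corollary~7.10]{LT}, $Q_{\bm P_n} = \frac1n \sum_{i \le n} q_{\bm\mu_i}$ converges in $L^\beta(0, 1)$ a.s. By Theorem~\ref{thm:tail} the functions $q_{\nu_n}^\beta$ are then uniformly integrable. So $|y|^\alpha$ is uniformly integrable with respect to $\{\nu_n\}$, and weakly convergent subsequences converge in $W_\alpha$.

Let the hypothesis fail. If $Q_P(t) = \infty$ for some $t$, the claim follows from Theorem~\ref{thm:lln}(2). Otherwise $Q_{\bm P_n}(t_0)$ is a.s.\ bounded, and Corollary~\ref{cor:reverse} gives
\[
\frac{\|q_{\bm\mu_n}\|}{n} \le \|Q_{\bm P_n}\| \le C \bigl(\|q_{\nu_n}\| + Q_{\bm P_n}(t_0)\bigr).
\]
The upper limit of the left-hand side is a.s.\ infinite by the Borel--Cantelli lemma.
\end{proof}

We finish with an example which separates the conditions. Let $X = \rset^d$ and $c(x, y) = |x - y|^2$. Take numbers $M_k \ge 1$ and absolutely continuous probability measures $\lambda_k$ on $B_1$ and $\lambda'_k$ on $\{M_k \le |x| \le 2 M_k\}$. Let $P$ give mass $2^{-k}$ to the measure $(1 - 2^{-k}) \lambda_k + 2^{-k} \lambda'_k$, $k \ge 1$. These measures have compact supports, so the empirical barycenters are those of Agueh and Carlier. We have
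\[
Q_P(t) \le 2 + 2 \sum_{k \colon 2^{-k} > t} 2^{-k} M_k < \infty.
\]
Thus $P$ obeys the law of large numbers \emph{however fast $M_k$ grows}. For $M_k = 2^{k^2}$ all integrals $\int W_\alpha^\epsilon(\mu, \delta_0) \diff P$, $\alpha \ge 1$, $\epsilon > 0$, are infinite. For $M_k = 2^{3k/2} / k$ we have $Q_P(2^{-k}) \le C 2^{k/2} / k$, so $Q_P \in L^2(0, 1)$, while $\int W_2(\mu, \delta_0) \diff P \ge \sum 1 / k = \infty$. By Theorem~\ref{thm:unique} and Corollary~\ref{cor:moments}, the empirical barycenters then converge weakly a.s.\ to a nonrandom measure with finite second moment, although their own second moments are a.s.\ unbounded.

\begin{thebibliography}{99}

\bibitem{AC}
M.~Agueh and G.~Carlier.
\newblock Barycenters in the Wasserstein space.
\newblock \emph{SIAM J. Math. Anal.}, 43(2):904--924, 2011.

\bibitem{LL}
T.~Le Gouic and J.-M. Loubes.
\newblock Existence and consistency of Wasserstein barycenters.
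\newblock \emph{Probab. Theory Related Fields}, 168:901--917, 2017.

\bibitem{K}
A.~Kroshnin.
\newblock Fr{\'e}chet barycenters in the Monge--Kantorovich spaces.
\newblock arXiv:1702.05740. Statement numbers refer to the version in five sections dated 2017.

\bibitem{J}
A.~Q. Jaffe.
\newblock Fr{\'e}chet means in infinite dimensions.
\newblock arXiv:2410.17214.

\bibitem{S}
C.~Sch{\"o}tz.
\newblock Strong laws of large numbers for generalizations of Fr{\'e}chet mean sets.
\newblock arXiv:2012.12762.

\bibitem{ABM}
A.~Aveni, M.~Bladt, and S.~Mukherjee.
\newblock Uniform consistency of generalized Fr{\'e}chet means.
\newblock arXiv:2408.07534.

\bibitem{CG}
C.~Cardoso-Perell{\'o} and A.~Gonz{\'a}lez-Sanz.
\newblock Huber--Wasserstein barycenters for robust distribution-valued data.
\newblock arXiv:2608.13131.

\bibitem{CDM}
G.~Carlier, A.~Delalande, and Q.~M{\'e}rigot.
\newblock Quantitative stability of barycenters in the Wasserstein space.
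\newblock arXiv:2209.10217.

\bibitem{KS}
A.~Kroshnin and A.~Sobolevski.
\newblock Fr{\'e}chet barycenters and a law of large numbers for measures on the real line.
\newblock arXiv:1512.08421.

\bibitem{CE}
G.~Carlier and I.~Ekeland.
\newblock Matching for teams.
\newblock \emph{Econom. Theory}, 42:397--418, 2010.

\bibitem{M}
R.~J. McCann.
\newblock Existence and uniqueness of monotone measure-preserving maps.
\newblock \emph{Duke Math. J.}, 80(2):309--323, 1995.

\bibitem{BBI}
D.~Burago, Yu.~Burago, and S.~Ivanov.
\newblock \emph{A Course in Metric Geometry}.
\newblock American Mathematical Society, Providence, 2001.

\bibitem{V}
C.~Villani.
\newblock \emph{Optimal Transport, Old and New}.
\newblock Springer, Berlin, 2009.

\bibitem{Ke}
H.~Kesten.
\newblock The limit points of a normalized random walk.
\newblock \emph{Ann. Math. Statist.}, 41:1173--1205, 1970.

\bibitem{E}
K.~B. Erickson.
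\newblock The strong law of large numbers when the mean is undefined.
\newblock \emph{Trans. Amer. Math. Soc.}, 185:371--381, 1973.

\bibitem{LT}
M.~Ledoux and M.~Talagrand.
\newblock \emph{Probability in Banach Spaces}.
\newblock Springer, Berlin, 1991.

\end{thebibliography}

\end{document}
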